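# Maximum bias of Pearson correlation on rating scales: A counterexample, a correction, and a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Welz, Archimbaud, and Alfons (2023, Theorem 1) state a formula for the maximum bias of Pearson correlation between two rating-scale variables under contamination. The formula is false in its stated generality, so it has no proof at full strength. We give a short, self-contained proof of a corrected upper bound. The bound holds under a moment condition that every nonpositive correlation satisfies, and it is attained when the two means agree relative to their scales. For centered variables satisfying the condition, it is the original formula. We also show that, for every model distribution with positive variances, the maximum bias is attained by contamination on at most two points. Outside three explicit families of distributions, the original upward formula is correct for at most two contamination fractions in $(0,1)$.

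## 1 Introduction

Careless or dishonest survey answers can distort the correlation between two items. Because rating scales are bounded, it is natural to ask for the largest distortion that a given fraction of such answers can cause. The main theorem of Welz et al. (2023), henceforth WAA, asserts that the worst case always splits these answers equally between two opposite corners of the response table.

This assertion fails. For two independent items with the five-point "agreeing" distribution of WAA and 10% contamination, their formula gives a maximum upward bias of $169/799\approx0.21$. The true value is $5/19\approx0.26$ (Section 4). We therefore cannot prove their theorem as stated, and we prove a corrected version instead.

The corrected bound, Theorem 1, needs only one application of the Cauchy–Schwarz inequality and the sign of one derivative. It recovers the formula of WAA for centered items when the correlation is nonpositive (upward bias), nonnegative (downward bias), or the variances agree relative to the scales. Theorem 2 drops all conditions on the means and the correlation, and reduces the maximum bias to one-dimensional maximizations. Proposition 1 shows that a substantial restriction of the original statement is unavoidable. We do not obtain a closed form for every model distribution.

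## 2 Literature

### 2.1 Maximum Bias of Correlation

The contamination model is that of Huber (1964). The closest correct result is Proposition 2 of Raymaekers & Rousseeuw (2021). It gives the formula for bounded odd transformations of symmetric data, where the two variables have mean zero and equal variances. The symmetric two-corner contamination comes from their work.

WAA adapt that proof. They distinguish two cases by the sign of the product of the contaminating means, and import an estimate from Raymaekers and Rousseeuw in each case. Our proof needs neither the cases nor these estimates, and it covers centered variables with equal variances as a special case.

### 2.2 Related Tools

Harary (2024) finds the worst single observation to add to a sample in a rectangle. The function $f$ in Appendix A.1 and its derivatives appear in his equations (18) and (19). Our first step shows that the same function controls an arbitrary contaminating distribution. The variance estimate in that step is the elementary bound of Bhatia & Davis (2000). Hössjer & Sjölander (2021) give covariance analogues of that bound, in which equal relative means also lead to two-point extremal distributions.

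The quadratic form in the proof of Theorem 2 is, up to a factor, the influence function of Devlin et al. (1975). Splitting it into a sum and a difference follows Gnanadesikan & Kettenring (1972). The reduction to two atoms is a standard device for moment problems (e.g., Winkler, 1988). None of the results cited in this section is assumed in our proofs.

## 3 Methodology

### 3.1 Setup

Let $X$ and $Y$ take values on finite scales with endpoints $\pm M_X$ and $\pm M_Y$. Dividing by $M_X$ and $M_Y$ changes neither the correlation nor the formula of WAA, so **we set $M_X=M_Y=1$ throughout**. The response table $S$ is the product of the two scales. It is a finite subset of $[-1,1]^2$ containing the four corners.

Let $T(G)$ denote Pearson correlation under a distribution $G$. The model distribution $F$ on $S$ has means $\mu_X,\mu_Y$, variances $\sigma_X^2,\sigma_Y^2>0$, and correlation $\rho$. We fix $\varepsilon\in(0,1)$, since $\varepsilon=0$ is trivial.

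**Definition 1** (Maximum bias). Let $\mathcal F_\varepsilon=\{(1-\varepsilon)F+\varepsilon H: H\text{ a distribution on }S\}$. The maximum upward and downward biases are
$$B^+=\max_{G\in\mathcal F_\varepsilon}T(G)-\rho,\qquad B^-=\min_{G\in\mathcal F_\varepsilon}T(G)-\rho .$$

The extrema exist because $\mathcal F_\varepsilon$ is compact and all its members have positive variances. As in the proof of WAA, $H$ need not charge every cell of $S$. By continuity, requiring this would not change the supremum or infimum. Replacing $Y$ by $-Y$ turns $B^-$ into $-B^+$, so each result on $B^+$ has a downward counterpart.

Write $\Delta_z$ for the point mass at $z$. For $w\in[-1,1]$, put
$$H_w=\tfrac{1+w}{2}\Delta_{(1,1)}+\tfrac{1-w}{2}\Delta_{(-1,-1)},\qquad G_w=(1-\varepsilon)F+\varepsilon H_w,\qquad \tau(w)=T(G_w).$$
The variances and the covariance under $G_0$ are
$$
\begin{aligned}
V_X&=(1-\varepsilon)\sigma_X^2+\varepsilon(1-\varepsilon)\mu_X^2+\varepsilon,\\
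V_Y&=(1-\varepsilon)\sigma_Y^2+\varepsilon(1-\varepsilon)\mu_Y^2+\varepsilon,\\
C&=(1-\varepsilon)\rho\sigma_X\sigma_Y+\varepsilon(1-\varepsilon)\mu_X\mu_Y+\varepsilon.
\end{aligned}
$$
Theorem 1 of WAA claims that, for every $F$ and every $\varepsilon\le 1/2$,
$$B^+=\frac{C}{\sqrt{V_XV_Y}}-\rho=\tau(0)-\rho, \tag{1}$$
together with the downward counterpart
$$B^-=\frac{C-2\varepsilon}{\sqrt{V_XV_Y}}-\rho. \tag{2}$$

### 3.2 Main Results

Define $d_X>0$ by maximizing a concave quadratic:
$$
d_X^2=\varepsilon\max_{|w|\le1}\big\{1-w^2+(1-\varepsilon)(w-\mu_X)^2\big\}
=\begin{cases}\varepsilon+(1-\varepsilon)\mu_X^2&\text{if }(1-\varepsilon)|\mu_X|\le\varepsilon,\\[2pt] \varepsilon(1-\varepsilon)(1+|\mu_X|)^2&\text{otherwise.}\end{cases} \tag{3}
$$
Define $d_Y$ likewise. All proofs are in Appendix A.

**Theorem 1** (Corrected maximum bias). *Suppose that*
$$\rho\le\min\left\{\frac{\sigma_Xd_Y}{\sigma_Yd_X},\ \frac{\sigma_Yd_X}{\sigma_Xd_Y}\right\}. \tag{4}$$
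*Then*
$$B^+\le\frac{(1-\varepsilon)\rho\sigma_X\sigma_Y+d_Xd_Y}{\sqrt{(1-\varepsilon)\sigma_X^2+d_X^2}\,\sqrt{(1-\varepsilon)\sigma_Y^2+d_Y^2}}-\rho, \tag{5}$$
*with equality if $\mu_X=\mu_Y$.*

Condition (4) holds whenever $\rho\le0$, and whenever $X$ and $Y$ have the same mean and variance. For centered variables, (5) becomes the formula of WAA.

**Corollary 1** (Centered variables). *Let $\mu_X=\mu_Y=0$ and $\lambda=\min\{\sigma_X/\sigma_Y,\sigma_Y/\sigma_X\}$. Then (1) holds if $\rho\le\lambda$, and (2) holds if $\rho\ge-\lambda$. If $H$ may be any distribution on $[-1,1]^2$, each condition is necessary as well as sufficient.*

WAA intend the upward curve for negative $\rho$ and the downward curve for positive $\rho$. For centered variables, Corollary 1 covers both uses.

The next result needs neither (4) nor any condition on the means.

**Theorem 2** (Worst-case contamination).

*(a) Suppose that $w_0\in[-1,1]$ satisfies $\tau(w_0)\le0$ and $\tau'(w_0)(w-w_0)\le0$ for all $w\in[-1,1]$. Then $B^+=\tau(w_0)-\rho$. In particular, if $\max_w\tau(w)\le0$, then $B^+=\max_w\tau(w)-\rho$.*

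*(b) For every $F$ and $\varepsilon$ as in Section 3.1,*
$$B^+=\max_{z,z'\in S}\ \max_{0\le t\le1}\ T\Big((1-\varepsilon)F+\varepsilon\big(t\Delta_z+(1-t)\Delta_{z'}\big)\Big)-\rho .$$

We now examine how much of (1) survives for nonzero means.

**Proposition 1** (Validity of the original formula).

*(a) Formula (1) implies*
$$\mu_X\Big(1-\frac{C}{V_X}\Big)+\mu_Y\Big(1-\frac{C}{V_Y}\Big)=0. \tag{6}$$
*If $C\le0$, then (1) and (6) are equivalent.*

*(b) Suppose that none of the following holds: (i) $\mu_X=\mu_Y=0$; (ii) $\mu_X=-\mu_Y$ and $\sigma_X=\sigma_Y$; (iii) $X=Y$ almost surely under $F$. Then (1) strictly understates $B^+$ for all but at most two values of $\varepsilon\in(0,1)$.*

The breakdown value is the smallest $\varepsilon$ at which contamination can make the correlation nonpositive when $X=Y$ under $F$. WAA derive it from their Theorem 1, but their value remains correct.

**Corollary 2** (Breakdown value). *If $\mu_X=\mu_Y$, $\sigma_X=\sigma_Y$, and $C\ge2\varepsilon$, then (2) holds. The breakdown value is the unique positive root of*
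$$\varepsilon^2\mu_X^2+\varepsilon(\sigma_X^2-\mu_X^2+1)-\sigma_X^2=0,$$
*as stated in Proposition 2 of WAA.*

### 3.3 Results for Additive Variables

The mean of $J$ items on a common scale lies on a finite scale with the same endpoints. If the items have common mean $\mu$, variance $\sigma^2$, and pairwise correlation $\rho_0$, this score has mean $\mu$ and variance $\sigma^2(1+(J-1)\rho_0)/J$. The results above therefore apply to two scores with positive variances, with these moments inserted into both the hypotheses and the conclusions.

## 4 Evaluation at Various Distributions

Both examples use the five-point scale $\{-1,-\tfrac12,0,\tfrac12,1\}$.

### 4.1 Nonzero Means

Let $X$ and $Y$ be independent, each with probabilities $(0.10,0.15,0.20,0.25,0.30)$, as in Table 1(a) of WAA. Then $F$ has full support, $\rho=0$, both means are $1/4$, and both variances are $7/16$. For $\varepsilon=1/10$, formula (1) gives
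$$\frac{169/1600}{630/1600+169/1600}=\frac{169}{799}.$$
The contamination $H=\Delta_{(-1,-1)}$ gives covariance $\varepsilon(1-\varepsilon)(5/4)^2=225/1600$ and correlation
$$\frac{225/1600}{630/1600+225/1600}=\frac5{19}>\frac{169}{799}.$$
This disproves (1). By Theorem 1, $5/19$ is the exact maximum.

### 4.2 Unequal Variances

Centering alone does not rescue the formula. Let $F=\frac12\Delta_{(1,1/2)}+\frac12\Delta_{(-1,-1/2)}$, so that $\rho=1$. Formula (1) gives
$$B^+=\frac{1+\varepsilon}{\sqrt{1+3\varepsilon}}-1<0,$$
although $H=F$ has bias zero. For fixed $\varepsilon$, the contradiction persists if we mix a sufficiently small amount of the uniform distribution on $S$ into $F$. This keeps the means at zero and gives full support.

The two examples locate the gap in the proof of WAA. Their intermediate bound (B.11) is maximized by making both contaminating variances as large as possible. However, that bound also depends on the contaminating means (Section 4.1), and it need not increase in each variance (Section 4.2).

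## A Proofs

### A.1 Proof of Theorem 1

Let $G=(1-\varepsilon)F+\varepsilon H$. Write $\mu,\nu$ for the mean vectors of $F,H$, and $\Sigma$ for covariance matrices. The law of total covariance gives
$$\Sigma_G=(1-\varepsilon)\Sigma_F+W,\qquad W=\varepsilon\Sigma_H+\varepsilon(1-\varepsilon)(\nu-\mu)(\nu-\mu)^\top .$$
Since $\operatorname{Var}_H[X]\le1-\nu_X^2$, definition (3) gives $W_{11}=x^2d_X^2$ for some $x\in[0,1]$. Likewise, $W_{22}=y^2d_Y^2$ for some $y\in[0,1]$. As $W$ is positive semidefinite, $W_{12}\le xy\,d_Xd_Y$. Hence
$$T(G)\le f(x,y):=\frac{c+xy}{\sqrt{(a+x^2)(b+y^2)}},\qquad (a,b,c)=(1-\varepsilon)\Big(\frac{\sigma_X^2}{d_X^2},\frac{\sigma_Y^2}{d_Y^2},\frac{\rho\sigma_X\sigma_Y}{d_Xd_Y}\Big).$$

Condition (4) says that $c\le\min\{a,b\}$. Therefore
$$\frac{\partial f}{\partial x}=\frac{ay-cx}{(a+x^2)^{3/2}(b+y^2)^{1/2}}\ge0\qquad\text{for }0\le x\le y,$$
and symmetrically $\partial f/\partial y\ge0$ for $0\le y\le x$. Raise the smaller of $x,y$ until they agree, and then raise both together to $1$. Neither move decreases $f$, so $T(G)\le f(1,1)$. This is (5).

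If $\mu_X=\mu_Y$, take $H=H_w$ with $w$ maximizing (3). All four entries of $W$ then equal $d_X^2=d_Y^2$, so $T(G)=f(1,1)$. $\square$

### A.2 Proof of Corollary 1

Here $d_X=d_Y=\sqrt\varepsilon$. Thus (4) reads $\rho\le\lambda$, and equality in (5) is (1). The proof in A.1 applies equally to distributions $H$ on $[-1,1]^2$.

Conversely, suppose that $\rho>\lambda$, say $c>a$. The contamination $\frac12\Delta_{(x,1)}+\frac12\Delta_{(-x,-1)}$ gives correlation $f(x,1)$. Since $\partial f/\partial x<0$ at $(1,1)$, this exceeds $f(1,1)=\tau(0)$ for $x$ slightly below $1$. Replacing $Y$ by $-Y$ gives the statements on (2). $\square$

### A.3 Proof of Theorem 2

**Part (a).** Put $k=-\tau(w_0)\in[0,1]$. Rescale $X,Y$ by positive constants to obtain $Z=(\tilde X,\tilde Y)$ with unit variances under $G_{w_0}$. We work in these coordinates. Define
$$Q(u,v)=2uv+k(u^2+v^2)=k(u+v)^2+2(1-k)uv,$$
$$\varphi(G)=\mathbb E_G[Q(Z)]-Q(\mathbb E_G[Z])=2\operatorname{Cov}_G[\tilde X,\tilde Y]+k\big(\operatorname{Var}_G[\tilde X]+\operatorname{Var}_G[\tilde Y]\big).$$
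It suffices to show that $\varphi\le0$ on $\mathcal F_\varepsilon$. The inequality of arithmetic and geometric means then gives $T(G)\le-k$ for all $G\in\mathcal F_\varepsilon$.

Let $G=(1-\varepsilon)F+\varepsilon H$ maximize $\varphi$. Put $m=\mathbb E_G[Z]$ and $q(z)=Q(z-m)$. For every $G'$,
$$\varphi(G')=\mathbb E_{G'}[q(Z)]-Q(\mathbb E_{G'}[Z]-m).$$
Replacing $H$ by $(1-t)H+t\Delta_z$ therefore changes $\varphi$ by $t\varepsilon\big(q(z)-\mathbb E_H[q(Z)]\big)+O(t^2)$. Hence $q(z)\le\mathbb E_H[q(Z)]$ for every cell $z$, so $H$ is concentrated on the cells maximizing $q$.

Let $e$ and $-e$ be the images of the corners $(1,1)$ and $(-1,-1)$, and consider a cell $z\ne\pm e$. Write $z-m=(u,v)$. Suppose first that $u+v\ge0$, and write $e-m=(u_*,v_*)$. Then $u_*,v_*>0$, because $G$ has positive variances. Also $u\le u_*$ and $v\le v_*$, with at least one inequality strict. Since $u$ and $v$ are not both negative,
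$$(u+v)^2<(u_*+v_*)^2\qquad\text{and}\qquad uv<u_*v_*.$$
Thus $q(z)<q(e)$. If $u+v<0$, the same argument with all signs reversed gives $q(z)<q(-e)$. It follows that $G=G_w$ for some $w$.

Finally, $g(w)=\varphi(G_w)$ is a quadratic with leading coefficient $-\varepsilon^2Q(e)<0$. Both variances equal $1$ at $w_0$, so $g(w_0)=0$ and, by differentiation, $g'(w_0)=2\tau'(w_0)$. Concavity gives $g(w)\le2\tau'(w_0)(w-w_0)\le0$, as required. The last assertion of (a) follows by choosing $w_0$ to maximize $\tau$.

**Part (b).** If $\max_w\tau(w)\le0$, part (a) applies. Otherwise, let $G=(1-\varepsilon)F+\varepsilon H$ maximize $T$, so that $r=T(G)>0$. Now let $Z=(\tilde X,\tilde Y)$ be standardized to zero means and unit variances under $G$, and put
$$Q(u,v)=2uv-r(u^2+v^2)=\tfrac{1-r}2(u+v)^2-\tfrac{1+r}2(u-v)^2 .$$
Then $\mathbb E_G[Q(Z)]=0$.

The point $\big(\mathbb E_H[\tilde X+\tilde Y],\,\mathbb E_H[Q(Z)]\big)$ lies in the convex hull of the finitely many points $(u+v,Q(u,v))$ given by the cells. Move it vertically to the upper boundary of this polygon, where it is a convex combination of at most two vertices. This gives a distribution $H'$ with at most two atoms such that $G'=(1-\varepsilon)F+\varepsilon H'$ satisfies
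$$\mathbb E_{G'}[\tilde X+\tilde Y]=0\qquad\text{and}\qquad\mathbb E_{G'}[Q(Z)]\ge0.$$
Consequently,
$$2\operatorname{Cov}_{G'}[\tilde X,\tilde Y]-r\big(\operatorname{Var}_{G'}[\tilde X]+\operatorname{Var}_{G'}[\tilde Y]\big)=\mathbb E_{G'}[Q(Z)]+\tfrac{1+r}2\big(\mathbb E_{G'}[\tilde X-\tilde Y]\big)^2\ge0 .$$
Since $r>0$, the inequality of arithmetic and geometric means gives $T(G')\ge r$. Thus $G'$ is also a maximizer. $\square$

### A.4 Proof of Proposition 1

**Part (a).** Under $G_w$, the raw second moments do not depend on $w$, and the means are $(1-\varepsilon)\mu_X+\varepsilon w$ and $(1-\varepsilon)\mu_Y+\varepsilon w$. Differentiation gives
$$\tau'(0)=-\frac{\varepsilon(1-\varepsilon)}{\sqrt{V_XV_Y}}\left[\mu_X\Big(1-\frac C{V_X}\Big)+\mu_Y\Big(1-\frac C{V_Y}\Big)\right].$$
If (1) holds, then $w=0$ maximizes $\tau$, which gives (6). Conversely, if (6) holds and $C\le0$, Theorem 2(a) applies with $w_0=0$.

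**Part (b).** Put $\eta=1-\varepsilon$, $u=\mu_X$, $v=\mu_Y$, $s=u+v$, and $\delta=u-v$. With expectations under $F$, put
$$p=1-\mathbb E[X^2]\ge0,\qquad q=1-\mathbb E[Y^2]\ge0,\qquad\alpha=\mathbb E[X^2-XY],\qquad\beta=\mathbb E[Y^2-XY].$$
Multiplying (6) by $V_XV_Y/\eta$ turns it into $P(\eta)=0$, where
$$P(\eta)=u(1-q\eta-v^2\eta^2)(\alpha-u\delta\eta)+v(1-p\eta-u^2\eta^2)(\beta+v\delta\eta).$$
The cubic terms cancel, so $P$ has at most two roots unless it vanishes identically. Whenever $P(\eta)\neq0$, part (a) shows that (1) fails. Since $G_0\in\mathcal F_\varepsilon$, this means that $B^+>\tau(0)-\rho$.

It remains to show that $P\equiv0$ forces (i), (ii), or (iii). Suppose that $P\equiv0$ and $(u,v)\ne(0,0)$. The constant term gives $(\alpha,\beta)=\kappa(v,-u)$ for some real $\kappa$. Hence $q-p=\alpha-\beta=\kappa s$, and expansion yields
$$P(\eta)=-s(\kappa^2uv+\delta^2)\,\eta+s\delta(qu-pv)\,\eta^2 .$$

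- If $s=0$, then $p=q$, which gives (ii).
- If $s\ne0$ and $\delta=0$, then $\kappa=0$. Thus $\mathbb E[(X-Y)^2]=\alpha+\beta=0$, which gives (iii).
- If $s\ne0$ and $\delta\ne0$, the linear term forces $\kappa\neq0$ and $uv<0$. The quadratic term gives $qu=pv$, so $p=q=0$. This contradicts $q-p=\kappa s\ne0$. $\square$

### A.5 Proof of Corollary 2

Apply Proposition 1(a) to $(X,-Y)$. This pair has opposite means and equal variances, so it satisfies (6). Its covariance under the contamination $H_0$ is $2\varepsilon-C$. Hence (2) holds whenever $C\ge2\varepsilon$.

Now let $X=Y$ under $F$. If $C>2\varepsilon$, then (2) shows that every $G\in\mathcal F_\varepsilon$ has positive correlation. If $C\le2\varepsilon$, the contamination $\frac12\Delta_{(1,-1)}+\frac12\Delta_{(-1,1)}$ gives covariance $C-2\varepsilon\le0$. Finally, $2\varepsilon-C$ is the polynomial in the statement. It is convex in $\varepsilon$, negative at $0$, and positive at $1$. Its unique positive root is therefore the breakdown value. $\square$
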